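\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{fullpage}

\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\T{{\mathcal T}}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\opt{\mathrm{opt}}
\def\sign{\operatorname{sign}}
\def\taumax{\tau_{\max}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert_2}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{MCMC Learning by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kanade and Mossel showed that if the spectrum of a reversible Markov chain
breaks into separated blocks, then its top eigenvectors can be approximated by
combinations of powers of the transition matrix applied to suitable basis
functions. This is the main theorem behind their algorithm for learning under
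Markov random fields. Its proof is an induction over the blocks in which errors
compound.

We give a short proof with no induction, using a separating hyperplane and the
pigeonhole principle. It also gives stronger bounds: exponents that were
exponential in the number of blocks become linear in it, and the exponent of
the accuracy no longer involves it.
\end{abstract}

\section{Introduction}

Fourier methods in learning rely on an explicit orthogonal basis, and
distributions with correlated coordinates seldom come with one. \citet{KM}
proposed the eigenvectors of a Gibbs sampler as a substitute, and proved that a
learner can gain access to them by simulating the sampler. In this paper we
give a simpler proof of that theorem.

\subsection{Learning with Eigenvectors}

The low-degree algorithm of \citet{LMN} approximates a function on the Boolean
cube by parities of small sets. These are the top eigenvectors of the lazy
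random walk. For a general transition matrix $P$ there is no formula for the
eigenvectors, but for a bounded function $g$ one can estimate $(P^tg)(x)$ by
running the chain for $t$ steps from $x$.

Theorem~1 of \citet{KM} says that the functions $P^tg$ are enough. Suppose the
top of the spectrum consists of $k$ blocks, each followed by a drop by a factor
$\gamma$, and that all eigenvalues in these blocks are at least $\gamma^c$.
Suppose also that the projections of a family $\G$ onto each block contain a
well-conditioned basis of that block. Then every top eigenvector is within
$\epsilon$ of a combination of the functions $P^tg$, $g\in\G$, with bounds on
the powers and on the coefficients.

The original proof builds the eigenvectors block by block. It subtracts from
each $g$ the approximations found so far, and then applies a power of $P$ to
suppress the later blocks. That power magnifies the earlier errors, so the
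proof must balance the two effects at each stage and solve coupled recurrences
for the errors and the coefficients. \medskip

\noindent{\bf Question:} {\em Can the theorem be proved without using one
approximate eigenvector to build the next?}

\subsection{Our Contributions}

\noindent{\bf A Short Proof}: We show that it can. If the theorem failed, some
function $\psi$ would correlate with a top eigenvector while $P^t\psi$ stayed
nearly orthogonal to all of $\G$. Record which of the $k$ blocks of $P^t\psi$
is heaviest at $k+1$ evenly spaced times. Some block is heaviest twice. Between
those two times it is far heavier than every other block: those that decay
faster were already behind at the first time, and those that decay more slowly
are still behind at the second. So $P^t\psi$ lies almost entirely in one block,
and such a function cannot be nearly orthogonal to $\G$. The full proof, in
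Section~\ref{sec:implicit}, uses only the spectral theorem and the separation
of a point from a compact convex set. \medskip

\noindent{\bf Better Bounds}: Let $N$ bound the block sizes and let $\alpha$
measure the conditioning of $\G$. The bound on the sum of the absolute values
of the coefficients improves from
\[ (2\alpha Nk)^{\Theta((1+c)^{k+1})}\,\epsilon^{-(1+c)^k}
\qquad\mbox{to}\qquad (2\alpha Nk)^{O(1+kc)}\,\epsilon^{-c}. \]
Only $k$ different powers of $P$ are needed, and the same bound holds for every
unit vector in the span of the top eigenvectors. \medskip

\noindent{\bf Reading the Original Statement}: The bound on the powers printed
in the arXiv version of \citet{KM} has an evident misprint: $1/\log(1/\gamma)$
appears as a summand, whereas the proof there gives it as a factor. That proof
also uses real powers of $P$ without rounding them. We prove the theorem with
the misprint corrected. It holds with real powers for every $\gamma$, and with
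integer powers for $\gamma\ge1/2$, which includes the intended range
$\gamma=1-1/\mathrm{poly}(n)$. For smaller $\gamma$, integer powers cost an
explicit extra factor. In Section~\ref{sec:discussion} we show that the
misprinted bound is false and that some such factor is necessary.

\subsection{Related Work}

The definitions, the theorem and the learning algorithm considered here are due
to \citet{KM}, and theirs is the only earlier proof that we know. Recent work
on learning under graphical models takes other routes. \citet{CGMV} analyze the
low-degree algorithm at high temperature through localization schemes, and
\citet{FYYZ} learn $\mathsf{AC}^0$ under models that have local samplers. Both
approximate by low-degree polynomials, and so bypass the theorem rather than
reprove it.

The two ingredients of our proof have classical antecedents. The first is the
duality between controllability and observability \citep{DR}; see \citet{TWX}
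for versions that allow an error. The second resembles the Wiman--Valiron
method, which follows the largest term of a power series as the radius varies
and finds radii at which it dominates distant terms \citep{Hayman}. Spans of
vectors $P^tg$ are also studied as block Krylov spaces, usually by means of
Chebyshev polynomials \citep{Saad}, and in dynamical sampling \citep{ACMT}. We
use no results from these areas.

\section{Preliminaries}

Let $P$ be the transition matrix of an irreducible reversible Markov chain on a
finite set $X$, with stationary distribution $\pi$. For $f,g:X\to\reals$ write
$\ip{f}{g}=\E_{x\sim\pi}[f(x)g(x)]$ and $\norm{f}=\ip{f}{f}^{1/2}$. By
reversibility, $P$ is self-adjoint. Fix an orthonormal basis of eigenvectors
$\nu_1,\nu_2,\ldots$ with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$.

As in \citet{KM}, the eigenvalues are assumed non-negative, which is the case
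when $P(x,x)\ge1/2$ for all $x$. The rule $P^t\nu_\ell=\lambda_\ell^t\nu_\ell$
then defines a self-adjoint operator $P^t$ for every real $t>0$, and we set
$P^0=I$.

\section{Learning Model}

The model is needed only for Theorem~\ref{thm:learning}. The learner receives
independent examples $(x,y)$, where $x\sim\pi$ and $y\in\{-1,1\}$ is an
arbitrary, possibly random, label. It may evaluate the functions in a given
finite family $\G$, and it may sample from $P(x,\cdot)$ for any $x$.

For a class $\F$ of functions $X\to\{-1,1\}$, let
$\opt=\min_{f\in\F}\Pr[f(x)\ne y]$. The learner \emph{agnostically learns} $\F$
if, with probability at least $1-\delta$, it outputs a possibly randomized
hypothesis $h$ with $\Pr[h(x)\ne y]\le\opt+\epsilon$.

\section{Harmonic Analysis using a Dominant Block}
\label{sec:eigen}

In this section we recall the two hypotheses of \citet{KM}, prove the theorem,
and apply it to learning. We then compare the bounds with the original ones.

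\subsection{Representing Eigenvectors by Powers of the Chain}
\label{sec:implicit}

\begin{definition}[Discrete Spectrum] \label{defn:spectrum}
Let $0<\gamma<1$. The matrix $P$ has an $(N,k,\gamma,c)$-discrete spectrum if
there are indices $0=i_0<i_1\le\cdots\le i_k\le|X|$ such that
\begin{enumerate}
\item $\lambda_\ell\le\gamma\lambda_{i_j}$ whenever $1\le j\le k$ and
$\ell>i_j$;
\item each block $S_j=\{i_{j-1}+1,\ldots,i_j\}$ has at most $N$ elements;
\item $\lambda_{i_k}\ge\gamma^c$.
\end{enumerate}
\end{definition}

The convention $i_0=0$ is the one used in Definition~2 and Appendix~A.1 of
\citet{KM}. For $j\le k$, let $V_j$ be the span of $\{\nu_\ell:\ell\in S_j\}$
and let $\mu_j=\lambda_{i_j}>0$. Let $V_{k+1}$ be the span of the remaining
eigenvectors. Expanding in eigenvectors shows that, for $j\le k$ and $t>0$,
\begin{equation} \label{eqn:decay}
\begin{aligned}
\norm{P^tu}&\ge\mu_j^t\norm{u} &&\mbox{if } u\in V_1\oplus\cdots\oplus V_j,\\
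\norm{P^tu}&\le(\gamma\mu_j)^t\norm{u} &&\mbox{if } u\in
V_{j+1}\oplus\cdots\oplus V_{k+1}.
\end{aligned}
\end{equation}

\begin{definition}[Useful Basis] \label{defn:basis}
A family $\G$ of functions $X\to[-1,1]$ is $\alpha$-useful for $P$ if, for each
$j\le k$, it contains functions $g_1,\ldots,g_{|S_j|}$ for which all singular
values of the square matrix $A=(\ip{g_m}{\nu_\ell})_{m\le|S_j|,\,\ell\in S_j}$
are at least $1/\alpha$.
\end{definition}

We may assume that $\G$ is finite, by keeping only these functions. If
$u\in V_j$ has coefficient vector $\hat u$, then $(\ip{u}{g_m})_m=A\hat u$.
This vector has length at least $\norm{u}/\alpha$ and at most $N$ entries, so
\begin{equation} \label{eqn:detect}
\max_{g\in\G}|\ip{u}{g}|\ge\frac{\norm{u}}{\alpha\sqrt N}
\qquad\mbox{for all } u\in V_j,\ j\le k.
\end{equation}
Note also that $\alpha\ge1$, since the rows of $A$ have length at most $1$.

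\begin{theorem} \label{thm:main}
Suppose that $P$ has an $(N,k,\gamma,c)$-discrete spectrum and that $\G$ is
$\alpha$-useful for $P$. Let $0<\epsilon<1$, and put $K=2\alpha k\sqrt N$,
\[ B=K^{1+(2k-1)c}\,\epsilon^{-c},\qquad
\taumax=\frac{(2k-1)\ln K+\ln(1/\epsilon)}{\ln(1/\gamma)}. \]
There is a set $\T\subset(0,\taumax]$ of size $k$ such that every
$v\in V_1\oplus\cdots\oplus V_k$ with $\norm{v}\le1$, and in particular every
$\nu_\ell$ with $\ell\le i_k$, has a representation
\begin{equation} \label{eqn:rep}
v=\sum_{t\in\T,\,g\in\G}\beta_{t,g}P^tg+\eta,\qquad
\sum_{t,g}|\beta_{t,g}|\le B,\qquad\norm{\eta}\le\epsilon.
\end{equation}
The same holds with $\T$ a set of integers if $\taumax$ is replaced by
$\taumax+2k$ and $B$ by $\gamma^{-2kc}B$.
\end{theorem}

\begin{proof}
Let $r=\log_{1/\gamma}(1/\epsilon)$ and $s=\log_{1/\gamma}K$, both rounded up
in the integer version, and let
\[ \T=\{r+s,\ r+3s,\ \ldots,\ r+(2k-1)s\}. \]
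In both versions $\gamma^r\le\epsilon$, $\gamma^s\le1/K$, $\max\T\le\taumax$
and $B=K\gamma^{-c\taumax}$.

The functions that have a representation~(\ref{eqn:rep}) form a compact convex
set. Suppose that $v$ is outside it, and let $\psi$ be a unit normal to a
strictly separating hyperplane, pointing towards $v$. Since $P^t$ is
self-adjoint,
\begin{equation} \label{eqn:separate}
a:=\ip{\psi}{v}>\epsilon+B\max_{t\in\T,\,g\in\G}|\ip{P^t\psi}{g}|.
\end{equation}
Write $\psi=\psi_1+\cdots+\psi_{k+1}$ with $\psi_i\in V_i$, and let
$w_i(t)=\norm{P^t\psi_i}$.

At each of the $k+1$ times $r,r+2s,\ldots,r+2ks$, choose an index $i\le k$ for
which $w_i$ is largest. Some index $j$ is chosen twice, say at times $t'<t''$.
Put $t=t'+s\in\T$ and $d=t''-t\ge s$. By~(\ref{eqn:decay}),
\begin{align*}
w_i(t)&\le(\gamma\mu_j)^sw_i(t')\le(\gamma\mu_j)^sw_j(t')\le\gamma^sw_j(t)
&&\mbox{for } j<i\le k,\\
w_i(t)&\le\mu_i^{-d}\,w_i(t'')\le\mu_i^{-d}\,w_j(t'')\le\gamma^dw_j(t)
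\le\gamma^sw_j(t) &&\mbox{for } i<j.
\end{align*}
In particular $w_j(t)$ is the largest of $w_1(t),\ldots,w_k(t)$. Since
$a=\ip{\psi_1+\cdots+\psi_k}{v}\le\norm{\psi_1+\cdots+\psi_k}$, we get
\begin{equation} \label{eqn:large}
\sqrt k\,w_j(t)\ge\norm{P^t(\psi_1+\cdots+\psi_k)}\ge\mu_k^t\,a.
\end{equation}
As $t\ge r+s$ and $\epsilon<a$, the last component is small as well:
\[ w_{k+1}(t)\le(\gamma\mu_k)^t\le\gamma^s\epsilon\,\mu_k^t
\le\gamma^s\sqrt k\,w_j(t). \]
Adding the squares of the bounds for all $i\ne j$, and using
$\sqrt{2k-1}\le k$, gives
\[ \norm{P^t\psi-P^t\psi_j}\le\sqrt{2k-1}\,\gamma^sw_j(t)
\le\frac{w_j(t)}{2\alpha\sqrt N}. \]
Now take the function $g$ given by~(\ref{eqn:detect}) for $u=P^t\psi_j$. Since
$\norm{g}\le1$, the last bound and~(\ref{eqn:large}) give
\[ |\ip{P^t\psi}{g}|\ge\frac{w_j(t)}{\alpha\sqrt N}
-\frac{w_j(t)}{2\alpha\sqrt N}
\ge\frac{\mu_k^t\,a}{2\alpha\sqrt{Nk}}
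\ge\frac{\gamma^{c\taumax}a}{K}=\frac aB. \]
This contradicts~(\ref{eqn:separate}).
\end{proof}

The proof gives no formula for the coefficients, and the learning algorithm of
\citet{KM} needs none. It estimates the features $P^tg$ by simulation and fits
their weights by the $L_1$ regression of \citet{KKMS}. With
Theorem~\ref{thm:main} its guarantee \citep[Theorem~2]{KM} takes the following
form, in which we also display the dependence on $\alpha$ and $\gamma$. The
routine deduction is in Appendix~\ref{app:learning}.

\begin{theorem} \label{thm:learning}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that
$\sum_{\ell>i_k}\ip{f}{\nu_\ell}^2\le\epsilon^2/4$ for all $f\in\F$. Then $\F$
is agnostically learnable. The running time, the number of examples and the
time to evaluate the hypothesis are polynomial in $(K/\gamma)^{1+kc}$,
$\epsilon^{-(1+c)}$, $1/(1-\gamma)$, $|\G|$, $\log|X|$ and $\log(1/\delta)$.
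\end{theorem}

\subsection{Discussion}
\label{sec:discussion}

\noindent{\bf Comparison of the Bounds}: Theorem~1 of \citet{KM} is printed
with
\begin{align}
B&=(2\alpha Nk)^{\Theta((1+c)^{k+1})}\,\epsilon^{-(1+c)^k},
\label{eqn:oldB}\\
\taumax&=O\left(k(1+c)^{k-1}\Big(\log\frac{\alpha Nk}{\epsilon}
+\frac1{\log(1/\gamma)}\Big)\right). \label{eqn:printed}
\end{align}
The first power $\tau_1$ chosen in its proof is already at least
$(1+c)^{k-1}\ln(2\alpha N/\epsilon)/\ln(1/\gamma)$. We therefore
read~(\ref{eqn:printed}) as
\begin{equation} \label{eqn:oldtau}
\taumax=O\left(k(1+c)^{k-1}\,
\frac{\log(2\alpha Nk/\epsilon)}{\log(1/\gamma)}\right).
\end{equation}
Theorem~\ref{thm:main} implies~(\ref{eqn:oldB}) and~(\ref{eqn:oldtau}) for all
values of the parameters, because $K\le2\alpha Nk$ and
$0\le c<1+kc\le(1+c)^k$. (For $\epsilon\ge1$ one takes all coefficients to be
zero.) If $\gamma\ge1/K$, and in particular if $\gamma\ge1/2$, the integer
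version gives
\[ B\le K^{1+4kc}\,\epsilon^{-c},\qquad
\taumax\le\frac{4k\ln K+\ln(1/\epsilon)}{\ln(1/\gamma)}, \]
which again imply~(\ref{eqn:oldB}) and~(\ref{eqn:oldtau}). \medskip

\noindent{\bf Dependence on the Gap}: No proof can
give~(\ref{eqn:printed}) as printed, or give~(\ref{eqn:oldB}) with integer
powers for arbitrarily small $\gamma$. The examples that show this are in
Appendix~\ref{app:examples}; they play no part in the proofs of the theorems.

\begin{proposition} \label{prop:examples}
\begin{enumerate}
\item[(a)] The eigenvectors cannot always be represented within the
bounds~(\ref{eqn:oldB}) and~(\ref{eqn:printed}) with absolute implied
constants, even if real powers $t\ge0$ are allowed.
\item[(b)] If only integer powers $t\ge0$ are allowed, then $B$ cannot be
bounded in terms of $N,k,c,\alpha$ and $\epsilon$ alone.
\end{enumerate}
\end{proposition}

\begin{thebibliography}{11}

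\bibitem[Aldroubi et~al.(2017)]{ACMT}
A.~Aldroubi, C.~Cabrelli, U.~Molter and S.~Tang.
Dynamical sampling.
\emph{Appl. Comput. Harmon. Anal.}, 42:378--401, 2017.

\bibitem[Chandrasekaran et~al.(2026)]{CGMV}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan.
Low-degree learning from localization schemes.
arXiv:2604.06109, 2026.

\bibitem[Dolecki and Russell(1977)]{DR}
S.~Dolecki and D.~L. Russell.
A general theory of observation and control.
\emph{SIAM J. Control Optim.}, 15:185--220, 1977.

\bibitem[Feng et~al.(2026)]{FYYZ}
W.~Feng, X.~Yang, Y.~Yu and Y.~Zhang.
Learning $\mathsf{AC}^0$ under locally sampleable graphical models.
arXiv:2607.08303, 2026.

\bibitem[Hayman(1974)]{Hayman}
W.~K. Hayman.
The local growth of power series: a survey of the Wiman--Valiron method.
\emph{Canad. Math. Bull.}, 17:317--358, 1974.

\bibitem[Kakade et~al.(2008)]{KST}
S.~M. Kakade, K.~Sridharan and A.~Tewari.
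On the complexity of linear prediction: risk bounds, margin bounds, and
regularization. In \emph{NIPS}, 2008.

\bibitem[Kalai et~al.(2005)]{KKMS}
A.~T. Kalai, A.~R. Klivans, Y.~Mansour and R.~A. Servedio.
Agnostically learning halfspaces. In \emph{FOCS}, 2005.

\bibitem[Kanade and Mossel(2015)]{KM}
V.~Kanade and E.~Mossel.
MCMC learning. In \emph{COLT}, PMLR 40:1101--1128, 2015.
Numbering and formulas refer to arXiv:1307.3617.

\bibitem[Linial et~al.(1993)]{LMN}
N.~Linial, Y.~Mansour and N.~Nisan.
Constant depth circuits, Fourier transform, and learnability.
\emph{J. ACM}, 40:607--620, 1993.

\bibitem[Saad(1980)]{Saad}
Y.~Saad.
On the rates of convergence of the Lanczos and the block-Lanczos methods.
\emph{SIAM J. Numer. Anal.}, 17:687--706, 1980.

\bibitem[Tr\'elat et~al.(2020)]{TWX}
E.~Tr\'elat, G.~Wang and Y.~Xu.
Characterization by observability inequalities of controllability and
stabilization properties.
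\emph{Pure Appl. Anal.}, 2:93--122, 2020.

\end{thebibliography}

\appendix

\section{Remaining Proofs from Section~\ref{sec:eigen}}

\subsection{Proof of Theorem~\ref{thm:learning}}
\label{app:learning}

\begin{proof}
We follow \citet{KM} and \citet{KKMS}. Take $\T$ and $B$ from the integer
version of Theorem~\ref{thm:main} with accuracy $\epsilon/2$. For $t\in\T$ and
$g\in\G$, let $\phi_{t,g}(x)$ be the average of $g$ over the endpoints of
$\lceil16B^2/\epsilon^2\rceil$ fresh independent runs of $t$ steps from $x$.
Given $x$, this feature lies in $[-1,1]$, has mean $(P^tg)(x)$, and has
standard deviation at most $\epsilon/(4B)$. Let $R(b)=\E|b\cdot\phi(x)-y|$.

The algorithm draws $m$ examples and solves a linear program to find $b^*$
minimizing the empirical version of $R$ over $\Vert b\Vert_1\le B$. It predicts
$h(x)=\sign(b^*\cdot\phi(x)-\theta)$, with $\theta$ uniform in $[-1,1]$.

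Let $f\in\F$ attain $\opt$, and let $v$ be its projection onto
$V_1\oplus\cdots\oplus V_k$. Then $\norm{v}\le1$ and
$\norm{f-v}\le\epsilon/2$. The coefficients $\beta$ that
Theorem~\ref{thm:main} gives for $v$ satisfy
\[ R(\beta)\le\E|y-f(x)|+\norm{f-v}+\norm{\eta}+B\cdot\frac{\epsilon}{4B}
\le2\,\opt+\frac{5\epsilon}4. \]
We use the standard Rademacher bound for linear predictors \citep{KST}. For $m$
i.i.d.\ examples in $[-1,1]^D\times\{-1,1\}$ and $B\ge1$, it states that with
probability at least $1-\delta$ the empirical and expected absolute losses
differ by $O(B\sqrt{\ln(2D/\delta)/m})$, uniformly over $\Vert b\Vert_1\le B$.
Here $D=k|\G|$, and some $m=O(B^2\epsilon^{-2}\ln(2D/\delta))$ makes the
difference at most $\epsilon/4$. On that event
$R(b^*)\le R(\beta)+\epsilon/2\le2\,\opt+2\epsilon$.

Finally, $\Pr_\theta[\sign(z-\theta)\ne y]\le|z-y|/2$ for all real $z$ and
$y=\pm1$. Hence $h$ has error at most $R(b^*)/2\le\opt+\epsilon$. The resource
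bounds follow from the values of $B$ and $\taumax$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

\begin{proof}
(a) Fix $0<\rho<1$. On $X=\{0,\ldots,n\}$, step up with probability $\rho/8$
and down with probability $1/8$ when these moves are possible, and otherwise
stay. Then $\pi(x)$ is proportional to $\rho^x$, so $\pi(x)\ge(1-\rho)\rho^x$.

Let $Pu=\lambda u$ with $u$ non-constant. Put $z_x=\rho^{x/2}(u(x)-u(x-1))$ for
$1\le x\le n$, and $z_0=z_{n+1}=0$. Subtracting the eigenvalue equations at $x$
and $x-1$ gives
\[ \lambda z_x=\Big(1-\frac{1+\rho}8\Big)z_x
+\frac{\sqrt\rho}8\,(z_{x-1}+z_{x+1}). \]
Choosing $x$ with $|z_x|$ largest shows that
$\lambda\le\gamma:=1-(1-\sqrt\rho)^2/8$. So the spectrum is
$(1,1,\gamma,1)$-discrete, and the indicator $g$ of the state $0$ forms a
$(1-\rho)^{-1}$-useful basis. None of these parameters depends on $n$.

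Suppose that $\taumax$ and $B\ge1$ suffice, for every $n$, to represent
$\nu_1\equiv1$ with error $\epsilon$. The matrix $Q=P-I$ has absolute row sums
at most $1/2$, so $P^t=\sum_{i\ge0}\binom tiQ^i$. Cauchy's estimate for
$(1+z)^t$ on the unit disc gives $|\binom ti|\le2^t$, and $(Q^ig)(n)=0$ for
$i<n$. Hence $|(P^tg)(n)|\le2^{t+1-n}$.

Take $n=\lceil\taumax+\log_2B\rceil+2$. Every admissible combination is then at
most $1/2$ at the state $n$, so $\epsilon^2\ge(1-\rho)\rho^n/4$. It follows
that
\[ \liminf_{\epsilon\to0}\frac{\taumax+\log_2B}{\ln(1/\epsilon)}
\ge\frac2{\ln(1/\rho)}. \]
Under~(\ref{eqn:oldB}) and~(\ref{eqn:printed}) the left side would be at most
an absolute constant. This is false for $\rho$ close to $1$.

(b) Let $\gamma\le1/2$. On $X=\{-1,1\}^2$, resample $x_1$ uniformly with
probability $\gamma$, and otherwise resample $x_2$ uniformly. The eigenvectors
$1,x_1,x_2,x_1x_2$ have eigenvalues $1,1-\gamma,\gamma,0$. So the spectrum is
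$(3,1,\gamma,1)$-discrete, and $\G=\{1,\ x_1,\ (x_2+x_1x_2)/2\}$ is $2$-useful.

The function $\psi=x_2-x_1x_2$ is orthogonal to $\G$, and
$|\ip{\psi}{P^tg}|\le\gamma/2$ for all $g\in\G$ and $t\ge1$. Take the inner
product of $\psi$ with any representation of $x_2$ that uses integer powers and
has error at most $1/4$. This gives $1\le B\gamma/2+\sqrt2/4$, and so
$B\ge1/\gamma$.
\end{proof}

\end{document}
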